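# Causal inference for nonstationary Markov jump processes when the treatment is not followed between visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for a treatment that varies in continuous time usually need a record of the treatment between visits. We show that this record can be replaced by one variable that accumulates at a state-dependent speed, such as a child's height. We assume that treatment and covariates form a Markov jump process with bounded rates that vary arbitrarily in time, and that there is no confounding given its current state. With finitely many states, if every jump changes the speed of the outcome, two visits identify the effect of every treatment schedule. The outcome may either feed back on the rates or contain independent noise of unknown distribution. The result extends to general state spaces under a condition on small jumps. With finitely many states of distinct speeds, positivity, no outcome feedback and independent noise increments, four visits identify the effects in the middle interval even if the confounder is never measured. When the accumulating variable is instead the time on treatment, we give a g-formula for a finite covariate and an identifiability condition, which is also necessary for positive smooth rates. If that time is recorded exactly and the rates satisfy smoothness and separation conditions, we obtain a root-$n$ asymptotically normal estimator.

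## 1. Introduction and motivation

In many cohort studies, neither the treatment nor its time-dependent confounders are observed between visits. Each can change several times in an interval, each affects the other, and the rates of change drift with age and season. The order of events, on which causal conclusions depend, appears to be lost. In this paper, we give conditions under which its distribution can be recovered. The information comes from the whole distribution of a variable that accumulates between the visits.

### 1.1. Review of earlier work

The methods of Robins (1986) were extended to continuously observed processes by Lok (2008) and Røysland (2011). Recent general treatments include Sun and Crawford (2022), Ying (2022) and Ryalen, Stensrud and Røysland (2026). Sun and Crawford (2023) show that the discrete-time g-formula can remain biased in arbitrarily large samples when the underlying process runs in continuous time.

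Our starting point is Zhang, Joffe and Small (2011). They consider a binary treatment $A_t$, covariates $L_t$ measured at visits, and the rank-preserving model

$$Y_t=Y_t^0+\Psi\int_0^tA_s\,ds. \tag{1}$$

They justify a modified g-estimator of $\Psi$ under a Markov condition and continuous-time sequential randomization. The estimator requires the exact cumulative treatment. They leave three cases unresolved:

- the treatment is seen only at visits, or its cumulative amount is mismeasured;
- the effect is not deterministic;
- a time-varying covariate modifies the effect.

Zhang and Small (2012) address the first case with a parametric model. We address all three for jump processes, with no model for the transition rates.

### 1.2. Examples

**Example 1 (Diarrhea and growth).** Let $A_t$ indicate diarrhea, let $L_t$ be nutritional status and let $Y_t$ be height. The child grows at an unknown speed $v(L_t,A_t)$. Diarrhea affects growth both directly and through $L$, and $L$ affects the risk of diarrhea. Recall of episodes between visits may be poor or absent.

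**Example 2 (The visit states alone do not give the sign of an effect).** Let $L$ indicate an irreversible illness, and divide the interval into thirds. In the first third, treated subjects fall ill with probability $1/2$. The only other transitions concern healthy untreated subjects.

- In study I, they fall ill with probability $3/8$ in the second third. Those who remain start treatment with probability $3/5$ in the last third.
- In study II, they start treatment with probability $3/8$ in the second third. Those who remain fall ill with probability $3/5$ in the last third.

The two studies have the same transition matrix for $(L,A)$. The risk under continuous treatment is $1/2$ in both. The risk under no treatment is $3/8$ in study I and $3/5$ in study II. Ambiguities of this kind are well known in panel data [Singer and Spilerman (1976)].

### 1.3. A model data generating process

We make the following assumptions.

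(a1) The state $Z_t=(L_t,A_t)$ moves by jumps, and its two components never jump together. The rates are bounded. They depend on time and on the current state, and in some results on the current outcome.

(a2) There is no confounding given these variables. Precisely, imposing a treatment schedule leaves the jump rates of $L$ and the equation for the outcome unchanged. A *schedule* is a deterministic binary function of time with finitely many switches.

(a3) Visits occur at integer times, and the path of $Z$ between them is not recorded.

(a4) For the interval $[0,1]$, and likewise for later intervals, we observe

$$\int_0^1v(Z_t)\,dt+\varepsilon, \tag{2}$$

where $v$ is a function of the state and $\varepsilon$ is noise, possibly zero.

Assumption (a2) is the usual basis of the continuous-time g-formula. It does not involve rank preservation.

We use (2) in two ways. In Section 3, it is the change in the outcome and $v$ is unknown. Model (1) arises when $v(l,a)=\mu(l)+\Psi a$ and treatment does not affect $L$. In Section 4, it is the reported time on treatment, so that $v(l,a)=a$.

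### 1.4. Difficulties and relation to inverse scattering

The number (2) records how long a subject spent at various speeds, and not when. Nevertheless, we prove that its joint law with $(Z_0,Z_1)$ determines the law of the entire path $v(Z_t)$.

The reason is that the forward equation of the process is a first-order hyperbolic system, and the data are its scattering operator. For finitely many states and no noise, the uniqueness we need is essentially known in inverse spectral theory. See Malamud (1999) for time-dependent rates, and Nizhnik (1991) and Sung and Fokas (1991) for rates that also depend on position. Our proof uses the triangular factorization idea of that theory [Beals and Coifman (1984)]. Our estimator solves an equation of the type introduced by Gel'fand and Levitan (1951).

We extend the uniqueness to general state spaces with a continuum of speeds, to noise of unknown distribution, and to hidden states. We then derive the causal consequences. We know of no earlier use of this connection in causal inference.

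Section 2 gives the recovery theorems. Section 3 treats the case with no treatment record between visits, and Section 4 the case in which only cumulative treatment is recorded. Section 5 concludes. The longer proofs are in the appendices.

## 2. What an accumulated variable reveals

### 2.1. A continuous-time accumulator model

**Definition 1.** Let $E$ be a standard Borel space. An *accumulator model* is a Markov process $(C_t,Z_t)$ on $\mathbb R\times E$, $0\le t\le1$, in which

$$C_t=C_0+\int_0^tv(Z_s)\,ds$$

for a bounded measurable *speed* $v$. The component $Z$ jumps according to a measurable rate kernel $Q(t,c,z,dz')$ of total mass at most $\bar q<\infty$. We also require

$$\eta(\delta):=\sup_{t,c,z}Q\bigl(t,c,z,\{z':0<|v(z')-v(z)|<\delta\}\bigr)\to0\qquad(\delta\downarrow0). \tag{3}$$

Condition (3) is automatic when $v$ takes finitely many values. It also holds for a continuous covariate if treatment switches change the speed by at least a fixed amount and the speed after a covariate jump has a uniformly bounded density.

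We use the following kernels on $\mathbb R\times E$, composed from left to right.

- $U(s,t)$ is the transition kernel.
- $F(s,t)$ is the part of $U(s,t)$ contributed by paths with no change of speed.
- $B(t)$ is the part of the rate kernel that changes the speed. It leaves $c$ fixed.

Because the rates are bounded, the expansions of $U$ and $F$ in powers of the jump generator converge in both directions of time. They define signed kernels of total variation at most $e^{2\bar q}$, with $U(t,s)=U(s,t)^{-1}$ and $F(t,s)=F(s,t)^{-1}$. These kernels move $c$ by at most $\|v\|_\infty$. The kernel $F(s,t)$ preserves the speed and moves $c$ by exactly $(t-s)v(z)$. Put

$$H(t)=F(0,t)B(t)F(t,0). \tag{4}$$

Except in Section 3.2, we regard the conditional law of the data as known for every starting state. If $E$ is finite and the rates do not depend on $c$, this only requires each state to have positive probability at the first visit. For continuous starting values, full support and weak continuity of the conditional law suffice. A quantity is *identified* in a class of models if it agrees in any two members that give the same law of the data. A tilde marks the second model.

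### 2.2. Recovery of the path distribution

**Lemma 2.** *For each starting point and each $z'$, the law of $C_1$ has no atom on the event that $Z_1=z'$ and the speed changes at least once. Consequently, $U(0,1)$ determines $v$.*

*Proof.* Suppose that $C_1=c'$ on this event. The last change of speed then occurs at a time $r$ satisfying

$$v(Z_{r-})\ne v(z'),\qquad C_r+(1-r)v(z')=c'.$$

These times form a predictable set that is finite on each path. Since the rates are bounded, the expected number of jumps in this set is zero. Thus, starting from $(c,z)$, the law of $C_1$ on $\{Z_1=z\}$ has exactly one atom. It lies at $c+v(z)$ and has mass at least $e^{-\bar q}$. □

**Theorem 3.** *Suppose that two accumulator models on $E$ have the same $U(0,1)$.*

(i) *They have the same $v$, the same $F(0,1)$ and the same $\int_0^tH(r)\,dr$ for every $t$. From every starting point, they give the same joint law to $Z_1$ and the whole path $(C_t)_{0\le t\le1}$.*

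(ii) *If every jump changes the speed in both models, they have the same transition kernels at all times. Moreover, for each $(c,z)$,*

$$Q(t,c+tv(z),z,\cdot)=\tilde Q(t,c+tv(z),z,\cdot)\qquad\text{for almost every }t.$$

*Proof.* See Appendix A. □

With $v(l,a)=a$, part (i) says that the total time on treatment, together with the states at the two visits, identifies everything that a complete treatment diary would identify.

### 2.3. Noise of unknown distribution

Deconvolution ordinarily requires a known error law, replicates or validation data. Here the invertibility of $U$ takes their place.

**Theorem 4.** *Consider accumulator models whose rates do not depend on $c$. We observe $Z_0$, $Z_1$ and $C_1-C_0+\varepsilon$, where $\varepsilon$ is independent of the path given $Z_0$. Impose one of the following conditions on the class:*

(i) *the law of $\varepsilon$ does not depend on $Z_0$;*

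(ii) *$E(\varepsilon\mid Z_0)$ is finite and does not depend on $Z_0$.*

*Then $U(0,1)$ and the conditional law of $\varepsilon$ are identified, up to replacing $(v,\varepsilon)$ by $(v+b,\varepsilon-b)$ for a constant $b$.*

*Proof.* For complex $\omega$, define the kernel

$$\Phi(\omega)(z,dz')=E\bigl[e^{i\omega(C_1-C_0)};Z_1\in dz'\mid Z_0=z\bigr].$$

Its inverse is the corresponding transform of $U(1,0)$. Both are entire, with norm at most $e^{2\bar q+|\omega|\|v\|_\infty}$.

Let $\varphi_z$ be the characteristic function of $\varepsilon$ given $Z_0=z$. Equality of the observed laws means that

$$\varphi_z(\omega)\Phi(\omega)(z,\cdot)=\tilde\varphi_z(\omega)\tilde\Phi(\omega)(z,\cdot),\qquad\omega\in\mathbb R. \tag{5}$$

The function $a_z(\omega)=\{\tilde\Phi(\omega)\Phi(\omega)^{-1}\mathbf 1\}(z)$ is entire and of exponential type. By (5), it equals $\varphi_z/\tilde\varphi_z$ for small real $\omega$. Analytic continuation gives

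$$\tilde\Phi(\omega)(z,\cdot)=a_z(\omega)\Phi(\omega)(z,\cdot),\qquad\omega\in\mathbb C.$$

An invertible kernel has no zero row, so $a_z$ has no zeros. Also, $a_z(0)=1$ and $a_z(-\omega)=\overline{a_z(\omega)}$ for real $\omega$. Hadamard's factorization theorem therefore gives $a_z(\omega)=e^{ib_z\omega}$ with $b_z$ real.

Since $\Phi$ has no zero row either, (5) yields $\varphi_z(\omega)=e^{ib_z\omega}\tilde\varphi_z(\omega)$ for all real $\omega$. Either (i) or (ii) makes $b_z$ constant in $z$. □

The characteristic function of the noise may have zeros. Under (i), no moments are required.

## 3. Causal effects when the treatment is observed only at visits

In this section, (2) is the change in the outcome:

$$Y_1-Y_0=\int_0^1v(L_t,A_t)\,dt+\varepsilon. \tag{6}$$

The function $v$ is unknown, so the current covariate may modify the effect of treatment. The term $\varepsilon$ may contain a common time trend and any independent disturbance.

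### 3.1. Covariates measured at the visits

**Theorem 5.** *Assume (a1), (a2), (3) and (6), with $v$ bounded. Only $(L,A,Y)$ at times $0$ and $1$ is observed. Consider either of the following classes:*

(I) *$\varepsilon=0$, and the rates may depend on $Y_t$;*

(II) *the rates do not depend on $Y$, and $\varepsilon$ is independent of $(Y_0,Z)$ with an unknown distribution.*

*Then $v(l,1)-v(l,0)$ is identified for every $l$. In the subclass in which every jump changes $v$, the law of $(L_1,Y_1)$ under every schedule is identified.*

*Proof.* In class (I), take $C=Y$. In class (II), first apply Theorem 4. Its constant $b$ cancels in (6) and in differences of $v$. The first assertion now follows from Lemma 2.

For the second, Theorem 3(ii) identifies the rates almost everywhere along each line $t\mapsto(t,c+tv(z),z)$. In particular, it identifies the rates of covariate jumps. Under a schedule, the process travels along such lines, and by (a2) its covariate jumps occur at these rates. Its law is therefore determined. □

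When $v=\mu(l)+\Psi a$, the first assertion identifies $\Psi$, including the value zero. The second gives the total effect, including the part transmitted through $L$. In class (I), the outcome may itself be a time-dependent confounder.

### 3.2. Covariates that are never measured

Zhang, Joffe and Small (2011) use a future outcome as a surrogate for missing confounders. In our model, the past and future outcome increments can replace the confounder altogether. The first step of the argument is familiar from latent Markov models [Allman, Matias and Rhodes (2009), Hu and Shum (2012), Higgins and Jochmans (2025)] and from proxy methods [Miao, Geng and Tchetgen Tchetgen (2018)]. Here Lemma 2 supplies the necessary rank conditions.

**Theorem 6.** *Only $(A_k,Y_k)$, $k=0,\dots,K$, is observed, where $K\ge3$. Consider the models satisfying (a1), (a2) and the following conditions.*

(i) *$L$ has a finite but unknown number of states, every value of $Z_0$ has positive probability, and the rates do not depend on $Y$.*

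(ii) *Equation (6) holds on each interval, with a one-to-one function $v$.*

(iii) *The noise terms are independent of each other and of $Z$, with unknown distributions.*

(iv) *For each $l$, a treatment switch at $l$ has positive rate on a subset of $[1,K-1]$ of positive measure.*

*Then, up to relabeling $L$, the law of $Z_1$ and the rates almost everywhere on $[1,K-1]$ are identified. So is the law of $(Y_2-Y_1,\dots,Y_{K-1}-Y_{K-2})$ under every schedule imposed on $[1,K-1]$.*

*Proof.* Put $\Delta_k=Y_k-Y_{k-1}$. For $1\le k\le K-1$, define a row vector $u_k$ and a column vector $w_k$ by

$$u_k(\omega)_z=E[e^{i\omega\Delta_k};Z_k=z],\qquad w_k(\omega)_z=E[e^{i\omega\Delta_{k+1}}\mid Z_k=z].$$

Apart from a common noise factor, the $z$th coordinate of either vector is the transform of a compactly supported measure. By Lemma 2, this measure has exactly one atom, at $v(z)$. The atoms are distinct, and the noise factor is nonzero near the origin. By analyticity, the coordinates are therefore linearly independent functions. Thus the values of $u_k$, and those of $w_k$, span the whole space.

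The product $u_k(\omega)w_k(\omega')$ is observed. Its rank is the number of states, and its minimal factorizations differ by an invertible matrix. Hence

$$\tilde u_k=u_k\Omega_k,\qquad\tilde w_k=\Omega_k^{-1}w_k.$$

Evaluating the second equation at zero gives $\Omega_k\mathbf 1=\mathbf 1$.

Let $k\le K-2$, and let $\Phi$ and $\varphi$ refer to the interval $[k,k+1]$. The joint characteristic function of $(\Delta_k,\Delta_{k+1},\Delta_{k+2})$ is $u_k(\omega)\varphi(\zeta)\Phi(\zeta)w_{k+1}(\omega')$. By the spanning property,

$$\tilde\varphi\,\tilde\Phi=\varphi\,\Omega_k^{-1}\Phi\,\Omega_{k+1}.$$

Both $\tilde\Phi$ and $\Omega_k^{-1}\Phi\Omega_{k+1}$ are entire of exponential type, and so are their inverses. The proof of Theorem 4 therefore gives

$$\tilde\Phi(\zeta)=e^{ib\zeta}\,\Omega_k^{-1}\Phi(\zeta)\Omega_{k+1},\qquad\varphi(\zeta)=e^{ib\zeta}\tilde\varphi(\zeta)$$

for some real $b$.

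Now compare the atomic parts of the underlying measures. Let $V=\operatorname{diag}(v)$, and let $S$ be the positive diagonal matrix of probabilities of making no jump. Then

$$e^{i\zeta\tilde V}\tilde S=e^{ib\zeta}\,\Omega_k^{-1}e^{i\zeta V}S\,\Omega_{k+1}.$$

It follows that $\tilde S=\Omega_k^{-1}S\Omega_{k+1}$ and $\tilde V=\Omega_k^{-1}V\Omega_k+bI$. The diagonal entries of $V$ are distinct, so $\Omega_k$ has one nonzero entry in each row and column. Its row sums are one, so it is a permutation matrix. The matrix $\Omega_{k+1}=S^{-1}\Omega_k\tilde S$ has the same pattern and the same row sums, and hence equals $\Omega_k$.

After a single relabeling of the states, all the $\Omega_k$ are therefore the identity. The law of $Z_1$ is $u_1(0)$, and Theorem 3(ii) identifies the rates.

Let $P_a$ be the coordinate projection on the states with treatment $a$. The observed function $u_1(\omega)P_aw_1(\omega')$ determines $P_a$. By (iv), the nonzero rates between the two treatment groups determine which states share a value of $L$. The last assertion follows from (a2). □

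## 4. Causal effects when only the cumulative treatment is recorded

We now take $v(l,a)=a$, which gives the data used by the modified g-estimator. The outcome is any function of $L$ and need not accumulate.

Throughout this section, $L$ has $p<\infty$ states and is measured at both visits, and every value of $Z_0$ has positive probability. Under treatment $a$, the covariate has generator $Q_a(t)$. The treatment switches from $a$ to $1-a$ at rate $\lambda_a(t,l)>0$. All rates are continuous in $t$.

Covariate jumps now leave the speed unchanged, so Theorem 3(ii) does not apply.

### 4.1. A g-formula and the condition for identification

Let $\Lambda_a(t)=\operatorname{diag}\lambda_a(t,\cdot)$, and define the matrix $F_a(t)$ by

$$\dot F_a=F_a(Q_a-\Lambda_a),\qquad F_a(0)=I.$$

Theorem 3 identifies $F_a(1)$ and the continuous matrix functions

$$H_a(t)=F_a(t)\Lambda_a(t)F_{1-a}(t)^{-1},\qquad a=0,1.$$

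The vectors $s_a=F_a\mathbf 1$ are then also identified, because

$$\dot s_a=-H_as_{1-a},\qquad s_a(0)=\mathbf 1. \tag{7}$$

Put $R_a=F_a\Lambda_aF_a^{-1}$. Let $\Pi_a(s,t)$ solve $\partial_t\Pi_a=\Pi_aR_a(t)$ with $\Pi_a(s,s)=I$. Differentiation shows that the transition matrix of $L$ under constant treatment $a$ is

$$V_a(s,t)=F_a(s)^{-1}\Pi_a(s,t)F_a(t).$$

Consider a schedule with alternating values $a_1,\dots,a_j$ and switches at $t_1<\dots<t_{j-1}$. Since $F_aF_{1-a}^{-1}=R_a^{-1}H_a$, its transition matrix is

$$\Pi_{a_1}(0,t_1)\,(R_{a_1}^{-1}H_{a_1})(t_1)\,\Pi_{a_2}(t_1,t_2)\,(R_{a_2}^{-1}H_{a_2})(t_2)\cdots\Pi_{a_j}(t_{j-1},1)\,F_{a_j}(1). \tag{8}$$

It remains to identify $R_a$. Write $d=\lambda_0\lambda_1$. We say that there is *balanced confounding* if, for some states $l,l'$ and all $t$ in some open interval,

$$d(t,l)=d(t,l')\qquad\text{and}\qquad\lambda_0(t,l)\ne\lambda_0(t,l').$$

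In words, a change of covariate multiplies the starting rate by exactly the factor by which it divides the stopping rate.

**Theorem 7.** *In the setting of this section, suppose that we observe $Z_0$, $Z_1$ and the cumulative treatment. The latter may be exact or may contain noise as in Theorem 4.*

(i) *If the true model has no balanced confounding, then every model of this section with the same observed law gives the same transition matrix (8), for every schedule.*

(ii) *Suppose that there is balanced confounding, all off-diagonal entries of $Q_0(t)$ and $Q_1(t)$ are positive, and $\lambda_0$ is continuously differentiable in $t$. Then the transition matrix under no treatment is not identified, even from a complete treatment diary.*

*Proof.* The matrix

$$M_a=H_aH_{1-a}=F_a\operatorname{diag}(d)F_a^{-1}$$

is identified. For any polynomial $g$, we have $g(M_a)s_a=F_a\,g(d)$, while $H_as_{1-a}=F_a\lambda_a$. Hence, at a given time and in any model,

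$$g(M_a)s_a=H_as_{1-a}\iff\lambda_a=g(d),$$

and in that case $R_a=g(M_a)$. The equation on the left involves only identified quantities. Thus $R_0(t)$ and $R_1(t)$ are identified whenever $\lambda_0(t,\cdot)$ is a function of $d(t,\cdot)$ in the true model.

For each pair $l,l'$, the times at which $d$ ties and $\lambda_0$ does not form the intersection of a closed set and an open set. Without balanced confounding, this set has empty interior and is therefore nowhere dense. So $R_a$ is identified on a dense set of times, and everywhere by continuity. This proves (i).

Part (ii) is proved in Appendix B. □

The use of an observable matrix that is similar to a diagonal one follows Hu and Schennach (2008). Products of rates around a cycle, such as $d$, also occur as invariants of Markov bridges [Conforti and Léonard (2017)].

### 4.2. Estimation

Suppose that $C=\int_0^1A_t\,dt$ is recorded exactly. For a given function $f$, we estimate

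$$\tau=\pi\{V_1(0,1)-V_0(0,1)\}f,$$

where $\pi$ is the law of $L_0$. This is the mean effect on $f(L_1)$ of always treating, compared with never treating.

Let $q$ be the density of $O=(Z_0,Z_1,C)$. The dominating measure $\nu$ is counting measure in the states and Lebesgue measure in $0<C<1$, with unit atoms for the subjects who never switch. From $q$ we obtain $\pi$, the matrices $F_a(1)$, and two matrix densities indexed by $(L_0,L_1)$. Both are conditional on $Z_0$, and their argument $u$ is the time spent at treatment level $a$:

- $g_a(u)$ refers to subjects with $A_0=a$ and $A_1=1-a$;
- $h_a(u)$ refers to subjects with $A_0=A_1=1-a$ who switch at least once.

Define a functional $\mathcal G(q)$ in three steps.

*Step 1.* For $a=0,1$, solve the Volterra equation

$$\rho_a(u)F_{1-a}(1)+\int_0^u\rho_a(w)h_a(u-w)\,dw=g_a(u),\qquad0\le u\le1. \tag{9}$$

*Step 2.* For each $a$ and $t$, solve on $0\le c\le t$ the linear system

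$$x(c)=\rho_a(t-c)+\int_c^t\rho_a(u-c)y(u)\,du,\qquad y(c)=\int_0^c\rho_{1-a}(c-u)x(u)\,du, \tag{10}$$

and set $H_a(t)=x(0)$.

*Step 3.* Solve (7). With $M_a=H_aH_{1-a}$ and $b_a=H_as_{1-a}$, set

$$R_a=[\,b_a,M_ab_a,\dots,M_a^{p-1}b_a\,]\,[\,s_a,M_as_a,\dots,M_a^{p-1}s_a\,]^{-1}. \tag{11}$$

Then $\mathcal G(q)=\pi\{\Pi_1(0,1)F_1(1)-\Pi_0(0,1)F_0(1)\}f$.

Appendix C shows that the derivative of $\mathcal G$ has the form $h\mapsto\int\psi_qh\,d\nu$ with $\psi_q$ bounded. We use the sample-splitting one-step construction of Schick (1986).

Split $n$ independent observations into halves. From one half, form $\hat q$ using empirical frequencies for the atoms and a histogram with $\lceil n^{1/3}\rceil$ equal bins. With $\mathbb P$ the empirical law of the other half, compute

$$\mathcal G(\hat q)+\mathbb P\psi_{\hat q}-\int\psi_{\hat q}\,\hat q\,d\nu, \tag{12}$$

taking the value zero if this is undefined. Exchange the halves and average the two values to obtain $\hat\tau$.

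**Theorem 8.** *In the setting of this section, suppose that $C$ is recorded exactly, the rates are Lipschitz in $t$, and $d(t,\cdot)$ is one-to-one for every $t\in[0,1]$. If $q_0$ is the true density, then $\mathcal G(q_0)=\tau$ and*

$$\sqrt n\,(\hat\tau-\tau)\Rightarrow N\bigl(0,\operatorname{Var}\psi_{q_0}(O)\bigr).$$

*The sample variance of the held-out values $\psi_{\hat q}(O_i)$ consistently estimates the limiting variance.*

*Proof.* See Appendix C. □

The visit spacing stays fixed as $n$ grows. The parametric rate is attained although no transition time is recorded and the rates are unknown functions of time.

## 5. Conclusion

For Markov jump processes, a variable that accumulates between visits can replace continuous monitoring of the treatment. If this variable is the outcome and every jump changes its speed, it identifies the rates and hence the effects of all schedules. If it is the time on treatment, it identifies as much as a treatment diary. For a finite covariate, balanced confounding is then the only obstruction. Neither result needs stationarity or rank preservation.

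The results have several limitations.

- Bounded rates make the transition kernel invertible, and the proofs rely on this. Diffusion covariates are not covered.
- Within an interval, the speed depends only on the state, apart from a common trend absorbed in the noise.
- Theorem 5 allows outcome feedback or unknown noise, but not both together.
- Theorem 6 requires independent noise increments. This excludes a measurement error that enters two adjacent increments.
- We prove a rate of estimation only for exactly recorded cumulative treatment. The results with noise concern identification, and we expect the slower rates typical of deconvolution there.

## Appendix A: Proof of Theorem 3

For a signed kernel $N$ on $\mathbb R\times E$, write $N_<$, $N_=$ and $N_>$ for its restrictions to $v(z')<v(z)$, $v(z')=v(z)$ and $v(z')>v(z)$. Put $N_\le=N_<+N_=$. Multiplication by $F$ on either side commutes with these restrictions.

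For real $\theta$, define

$$\|N\|_\theta=\sup_{c,z}\int e^{\theta(c'-c)}\,|N|(c,z,dc',dz').$$

The kernels of finite norm form a Banach algebra. For a measurable family $m(t)$, put $\|m\|=\sup_t\|m(t)\|_\theta$. Below, $\kappa$ denotes constants that depend only on $\bar q$.

**Step 1: A solution close to the identity.** Let $\theta>0$, and define

$$(\mathcal Tm)(t)=\int_0^tF(t,r)[m(r)B(r)]_\le F(r,t)\,dr-\int_t^1F(t,r)[m(r)B(r)]_>F(r,t)\,dr.$$

The two factors $F$ add $\{v(z')-v(z)\}(t-r)$ to the displacement $c'-c$. In both integrals, this amount equals

$$-|v(z')-v(z)|\,|t-r|. \tag{13}$$

Hence $\|\mathcal Tm\|\le\kappa\|m\|$.

Split a kernel into a near part, on which $|v(z')-v(z)|<\delta$, and the remaining far part. Integrating the exponential weight given by (13) over $r$ yields

$$\|(\mathcal Tm)^{\rm far}\|\le\frac{\kappa}{\theta\delta}\|m\|.$$

In the near part of $m^{\rm near}B$, the jump made by $B$ changes the speed by a nonzero amount smaller than $2\delta$. Therefore

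$$\|(\mathcal Tm)^{\rm near}\|\le\kappa\|m^{\rm far}\|+\kappa\,\eta(2\delta)\|m\|.$$

The identity kernel $I$ has no far part. Thus both $\|\mathcal TI\|$ and the operator norm of $\mathcal T^2$ are at most $\kappa\{\eta(2\delta)+(\theta\delta)^{-1}\}$.

Take $\delta=\theta^{-1/2}$. By (3), for large $\theta$ the series $m=\sum_{j\ge0}\mathcal T^jI$ converges. It solves $m=I+\mathcal Tm$, and

$$\sup_t\|m(t)-I\|_\theta\to0\qquad(\theta\to\infty). \tag{14}$$

In particular, each $m(t)$ has an inverse given by a Neumann series.

**Step 2: Factorization.** Multiply the equation $m=I+\mathcal Tm$ by $F(0,t)$ on the left, and subtract its value at time zero multiplied by $F(0,t)$ on the right. This shows that $N(t)=F(0,t)m(t)$ satisfies

$$N(t)=m(0)F(0,t)+\int_0^tN(r)B(r)F(r,t)\,dr.$$

Decomposing a path at its last change of speed shows that $m(0)U(0,t)$ satisfies the same equation. By Gronwall's inequality,

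$$m(0)U(0,t)=F(0,t)m(t). \tag{15}$$

The definition of $\mathcal T$ also gives

$$m(0)_\le=I,\qquad m(1)_>=0. \tag{16}$$

Each property in (16) is preserved by products and by Neumann inverses.

**Step 3: Comparison of two models.** By Lemma 2, $v=\tilde v$. Since $U(0,1)=\tilde U(0,1)$, equation (15) gives

$$\tilde m(0)m(0)^{-1}=\tilde F(0,1)\,\tilde m(1)\,m(1)^{-1}F(1,0).$$

By (16), the $\le$ part of the left side is $I$ and the $>$ part of the right side is zero. Hence $\tilde m(0)=m(0)$.

Put $W(t)=U(t,0)\tilde U(0,t)$ and $\Gamma(t)=F(t,0)\tilde F(0,t)$. Neither depends on $\theta$. Equation (15) now gives

$$W(t)=m(t)^{-1}\Gamma(t)\tilde m(t).$$

The kernel $\Gamma(t)$ does not move $c$, so its norm does not depend on $\theta$. By (14), $\|W(t)-\Gamma(t)\|_\theta\to0$ as $\theta\to\infty$.

Replacing $(c,v)$ by $(-c,-v)$ proves the same as $\theta\to-\infty$. Since $\|N\|_0\le\|N\|_\theta+\|N\|_{-\theta}$, we conclude that

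$$W(t)=\Gamma(t),\qquad0\le t\le1. \tag{17}$$

**Step 4: Proof of (i).** Since $W(1)=I$, we have $F(0,1)=\tilde F(0,1)$. By (17), the kernel $X(t)=U(0,t)F(t,0)$ is the same in both models. It satisfies

$$X(t)=I+\int_0^tX(r)H(r)\,dr.$$

In the norm $\|\cdot\|_0$, it is Lipschitz in $t$ and has a uniformly bounded inverse. Therefore $\int_0^tH$ is the limit of the sums $\sum_jX(r_j)^{-1}\{X(r_{j+1})-X(r_j)\}$ over fine partitions of $[0,t]$. It is thus common to the two models.

Consider the event that the speed changes exactly $j$ times, in ordered disjoint intervals $I_1,\dots,I_j$, to values in Borel sets $D_1,\dots,D_j$. On this event, the final state has kernel

$$\Bigl(\int_{I_1}H\Bigr)\mathbf 1_{\{v\in D_1\}}\cdots\Bigl(\int_{I_j}H\Bigr)\mathbf 1_{\{v\in D_j\}}\,F(0,1). \tag{18}$$

These probabilities determine the joint law of the speed path and $Z_1$. This proves (i).

**Step 5: Proof of (ii).** If every jump changes the speed, $F$ and $\tilde F$ leave $z$ fixed. Thus $\Gamma(t)$ is multiplication by a function. By (17), that function is $W(t)\mathbf 1=\mathbf 1$. Hence $U=\tilde U$ and $F=\tilde F$.

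Fix $(c,z)$. The Borel field is countably generated, so (i) implies that $H(t)(c,z,\cdot)=\tilde H(t)(c,z,\cdot)$ for almost every $t$. Multiply by $F(0,t)$ on the right and divide by the probability of no jump before $t$. This gives the asserted equality of the rates. □

## Appendix B: Proof of Theorem 7(ii)

Let $l,l'$ exhibit balanced confounding on an open interval. Take a smooth function $\chi\ge0$ with compact support in that interval, and put $N=e_l(e_{l'}-e_l)^{\mathsf T}$. For small $\epsilon$, define

$$\Gamma_0=I+\epsilon\chi N,\qquad\tilde\lambda_0=\Gamma_0^{-1}\lambda_0,\qquad\tilde\lambda_1=d/\tilde\lambda_0,$$

$$\Gamma_1=\Lambda_0^{-1}\Gamma_0\tilde\Lambda_0,\qquad\tilde F_a=F_a\Gamma_a.$$

Then $\Gamma_a\mathbf 1=\mathbf 1$, and $\Gamma_a=I$ at both visits. Also, $\Gamma_0$ commutes with $\operatorname{diag}(d)$. Substitution gives

$$\tilde F_a\tilde\Lambda_a\tilde F_{1-a}^{-1}=H_a,\qquad\tilde F_a(1)=F_a(1). \tag{19}$$

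Set $\tilde Q_a=\tilde F_a^{-1}\dot{\tilde F}_a+\tilde\Lambda_a$. Since $\tilde F_a\mathbf 1=s_a$, equations (7) and (19) give $\tilde Q_a\mathbf 1=0$. As $\epsilon\to0$, $\tilde Q_a\to Q_a$ and $\tilde\lambda_a\to\lambda_a$ uniformly. For small $\epsilon$, these are therefore valid rates. By (18) and (19), the new model gives the same law to $(Z_0,Z_1)$ and the complete treatment path.

Direct expansion gives

$$\Gamma_0\tilde\Lambda_0\Gamma_0^{-1}=\Lambda_0+\epsilon\chi\,\{\lambda_0(t,l')-\lambda_0(t,l)\}N+O(\epsilon^2).$$

Now $\tilde R_0=F_0\Gamma_0\tilde\Lambda_0\Gamma_0^{-1}F_0^{-1}$ and $\tilde V_0(0,1)=\tilde\Pi_0(0,1)F_0(1)$. Consequently,

$$\frac{\partial}{\partial\epsilon}\tilde V_0(0,1)\Big|_{\epsilon=0}=\int_0^1\chi(t)\{\lambda_0(t,l')-\lambda_0(t,l)\}\,V_0(0,t)NV_0(t,1)\,dt.$$

The matrix multiplying $\chi$ is continuous and nonzero on the interval. The integral is therefore nonzero when $\chi$ is concentrated near one point. □

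## Appendix C: Proof of Theorem 8

**Step 1: The densities are Lipschitz.** Consider paths with $i\ge1$ treated spells and $j\ge1$ untreated spells. Write the spell lengths as fractions of $c$ and of $1-c$, respectively. The contribution of these paths to the density of $C$ is $c^{i-1}(1-c)^{j-1}$ times an integral over two unit simplices.

The integrand is a product of matrices $\Lambda_a(t)$ and $F_a(s)^{-1}F_a(t)$. Its size and its Lipschitz constant in $c$ are at most $\kappa^{i+j}$, where $\kappa$ now depends on the model. The domain has volume $1/\{(i-1)!(j-1)!\}$. Summation shows that the densities extend to Lipschitz functions on $[0,1]$. The same argument applies to any interval $[0,t]$.

Bernstein's inequality for the bin counts then gives

$$\|\hat q-q_0\|_\infty=O_P\bigl(n^{-1/3}\sqrt{\log n}\bigr). \tag{20}$$

**Step 2: Equations (9) and (10) hold.** The rates do not depend on $c$. The kernels of Appendix A are therefore matrices of measures in the displacement, multiplied by convolution. Partition them into blocks by treatment level.

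Write $m^+$ for the solution constructed there for large $\theta$, and $m^-$ for the solution obtained by reflection. By (13), $m^+(t)$ and its inverse are supported on $(-\infty,0]$. Likewise, $m^-(t)$ and its inverse are supported on $[0,\infty)$. By (16),

$$m^+(0)=\begin{pmatrix}I&J^+\\0&I\end{pmatrix},\qquad m^-(0)=\begin{pmatrix}I&0\\J^-&I\end{pmatrix}.$$

With $T=U(0,1)$, equations (15) and (16) give

$$T_{01}+J^+*T_{11}=0,\qquad T_{10}+J^-*T_{00}=0.$$

Restricted to $[0,1]$, these are the Volterra equations (9), which have unique solutions. Thus $J^+$ has density $-\rho_0(-c)$ on $[-1,0]$, and $J^-$ has density $-\rho_1(c)$ on $[0,1]$.

The second block column of $U(0,t)$, multiplied by $F_1(t)^{-1}$ on the right, has the form

$$\begin{pmatrix}x(c)\,dc\\ I\delta_t+y(c)\,dc\end{pmatrix},\qquad0\le c\le t.$$

By (15), the first block row of $m^+(0)U(0,t)$ vanishes on $c>0$. The second block row of $m^-(0)U(0,t)$ vanishes on $c<t$. These two statements are (10) for $a=0$.

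By Step 1, only paths with a single switch contribute to $x(0)$. Therefore $x(0)=F_0(t)\Lambda_0(t)F_1(t)^{-1}=H_0(t)$. Exchanging the treatment labels gives the case $a=1$.

**Step 3: The solution of (10) is unique.** Let $(x,y)$ solve the homogeneous system for $a=0$. Regard it as a column $\xi$ of absolutely continuous measures on $[0,t]$. The equations say that $F(t,0)m^+(0)\xi$ is supported on $(-\infty,0]$ and that $F(t,0)m^-(0)\xi$ is supported on $[0,\infty)$. By (15),

$$U(t,0)\xi=m^\pm(t)^{-1}F(t,0)m^\pm(0)\xi.$$

The left side is thus supported at zero. It is also absolutely continuous, so it vanishes, and $\xi=0$.

Rescale $[0,t]$ to $[0,1]$. The functions $\rho_a$ are continuous, so the integral operator in (10) is compact on bounded measurable functions and is norm continuous in $t\in[0,1]$. By the Fredholm alternative, the system has an inverse that is bounded uniformly in $t$.

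The matrix inverted in (11) is $F_a$ times the Vandermonde matrix of $d$, so it is uniformly invertible. Formula (11) is correct because $R_a$ commutes with $M_a$ and $R_as_a=b_a$. Hence $\mathcal G(q_0)=\tau$.

**Step 4: Differentiability.** In the supremum norm, $\mathcal G$ is a composition of bounded multilinear maps and inversions of invertible operators. It is therefore defined on a ball about $q_0$, and has bounded first and second derivatives there.

On a sufficiently small such ball, we claim that

$$|D\mathcal G(q)h|\le\kappa\|h\|_{L^1(\nu)}. \tag{21}$$

Write $\partial$ for the derivative in the direction $h$. The derivatives of $\pi$ and $F_a(1)$ are at most $\kappa\|h\|_1$ in size, as are the $L^1$ norms of $\partial g_a$ and $\partial h_a$. Differentiating (9) and applying Gronwall's inequality gives $\|\partial\rho_a\|_1\le\kappa\|h\|_1$.

In the derivative of (10), write $\partial x(c)=\partial\rho_a(t-c)+x_1(c)$. The pair $(x_1,\partial y)$ solves the same linear system. Its forcing terms are integrals of $\partial\rho_0$ and $\partial\rho_1$ against bounded functions. Hence $\|x_1\|_\infty\le\kappa\|h\|_1$, uniformly in $t$. Since $\partial H_a(t)=\partial\rho_a(t)+x_1(0)$, we obtain $\|\partial H_a\|_1\le\kappa\|h\|_1$.

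Equation (7) then bounds $\|\partial s_a\|_\infty$, equation (11) bounds $\|\partial R_a\|_1$, and the equation for $\Pi_a$ bounds $\partial\Pi_a(0,1)$. Each bound is of the form $\kappa\|h\|_1$. This proves (21).

By (21), the derivative is represented by a function $\psi_q$ with $|\psi_q|\le\kappa$. The bound on the second derivative gives

$$\|\psi_q-\psi_{q_0}\|_{L^1(\nu)}\le\kappa\|q-q_0\|_\infty.$$

Together with boundedness and (20), this shows that $\psi_{\hat q}\to\psi_{q_0}$ in $L^2(P)$, in probability, where $P$ is the true law of $O$.

**Step 5: The limit law.** Subtracting $\tau$ from (12) leaves

$$(\mathbb P-P)\psi_{q_0}+(\mathbb P-P)(\psi_{\hat q}-\psi_{q_0})+\bigl\{\mathcal G(\hat q)+D\mathcal G(\hat q)(q_0-\hat q)-\mathcal G(q_0)\bigr\}.$$

The second term is $o_P(n^{-1/2})$, by Chebyshev's inequality conditionally on $\hat q$. The third is $O_P(n^{-2/3}\log n)$ by (20). Averaging over the two halves gives

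$$\hat\tau-\tau=\frac1n\sum_{i=1}^n\{\psi_{q_0}(O_i)-P\psi_{q_0}\}+o_P(n^{-1/2}).$$

The central limit theorem gives the stated limit. Consistency of the variance estimator follows from the boundedness and $L^2$ convergence of $\psi_{\hat q}$. □
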